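# Cross Parsing of Dependent Sequences with Application to Classification and Compression Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ziv–Merhav empirical divergence is known to be consistent when the two sequences compared are independent. It is shown here that independence is unnecessary. If the reference source is Markov or hidden Markov, the empirical divergence converges almost surely to the relative entropy for every jointly stationary ergodic pair, unless one sequence is an exact shift of the other. The corresponding lower bound holds for all ergodic sources. For a mixing Markov or hidden Markov reference, even the Poisson law of the number of matches and the exponential law of the waiting time survive arbitrary stationary dependence. The test sources whose waiting times ignore dependence against every reference are characterized. As an application, the Lempel–Ziv compression distance is shown to converge to either zero or one.**

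***Index Terms*—Cross parsing, relative entropy, dependent sources, joinings, waiting times, Poisson approximation, compression distance.**

## I. Introduction

Consider two sequences $\boldsymbol x=X_1^n$ and $\boldsymbol z=Z_1^n$ over a finite alphabet $\mathsf A$, emitted by stationary ergodic sources $p$ and $q$, from which the relative entropy rate $D(q\|p)$ is to be estimated. Ziv and Merhav [1] cut $\boldsymbol z$ greedily into $c(\boldsymbol z|\boldsymbol x)$ substrings of $\boldsymbol x$ and formed

$$Q(\boldsymbol z\|\boldsymbol x)=\frac{c(\boldsymbol z|\boldsymbol x)\log n}{n},\qquad \Delta(\boldsymbol z\|\boldsymbol x)=Q(\boldsymbol z\|\boldsymbol x)-\frac{c(\boldsymbol z)\log c(\boldsymbol z)}{n}. \tag{1}$$

Here logarithms are binary and $c(\boldsymbol z)$ counts the phrases of the incremental parsing. The last term tends almost surely to the entropy rate $h(q)$, as does $n^{-1}c(\boldsymbol z)\log n$ [2], [13].

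Two extreme situations appear in [1]. For independent Markov sequences, $\Delta\to D(q\|p)$. For $\boldsymbol z=\boldsymbol x$, the parsing collapses to one phrase. This paper asks what happens in between. The sequence $\boldsymbol z$ may be a noisy version of $\boldsymbol x$, a simultaneous recording of the same system, or the output of a stationary encoder that inspects all of $X$ in order to produce long matches. How much of this dependence does cross parsing detect?

The extensions of [1] by Barnfield, Grondin, Pozzoli, and Raquépas cover certain decoupled sources [3] and, for a modified estimator, hidden Markov sources [4], [5]. They all assume independence. So does the theory of the waiting time $W_L$ for $Z_1^L$ to appear in $X$ [6]–[9]. In the exponential and Poisson limit laws of [10]–[12], the word sought is fixed or drawn independently. The dependent cases that we know to have been treated compare a sequence with itself [6], [8], [13], [14] or with its reversal [15], [16].

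We show that, for well-behaved references, the only dependence detected in the limit is exact copying. With no mixing assumption on either source or on their coupling,

$$\liminf_{L\to\infty}\frac1L\log\bigl[W_L\,p(Z_1^L)\bigr]\ge0\quad\text{almost surely}, \tag{2}$$

unless $Z$ is a shift of $X$. Kontoyiannis [8] proved this for independent processes. Consistency of $\Delta$ under arbitrary stationary dependence follows from (2).

A much finer statement is also true. For example, let $X$ be fair coin tossing, and let $Z$ be any binary process of positive entropy that is jointly stationary and ergodic with $X$ and is not a shift of it. Then the forward waiting time for $Z_1^L$ in $X$, divided by $2^L$, has the same exponential limit law as under independence.

This does not follow from a direct change of measure. Conditioning on the future may alter the probability of a block by an unbounded factor $2^{o(L)}$, so only exponentially unlikely events can be transferred from the independent case. We therefore average over $L$ consecutive windows, prove that the average is exponentially concentrated, and recover the law of one window by stationarity.

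Section II states and proves these results. It also shows that dependence can matter when both sources are irregular, and identifies the test sources for which it never affects waiting times. Section III treats classification and compression distance.

## II. Formulation and Derivation of the Results

An *ergodic pair* is a stationary ergodic process $Y_t=(X_t,Z_t)$, $t\in\mathbb Z$, with values in $\mathsf A^2$. Its law is $P$, its marginals are $p$ and $q$, and $T$ is the shift. A lag $k$ is *exact* if $Z_0=X_k$ almost surely. We call $Z$ a *shift* of $X$ if an exact lag exists. Let

$$\mathcal M_L=\{k\in\mathbb Z\text{ not exact}:X_{k+1}^{k+L}=Z_1^L\},\qquad W_L=1+\min_{k\in\mathcal M_L}|k|.$$

If $\mathcal M_L$ is empty, both $W_L$ and $W_Lp(Z_1^L)$ are read as $\infty$.

In the cross parsing, each phrase is the longest prefix of the unparsed part of $\boldsymbol z$ that occurs in $\boldsymbol x$, or one letter if there is none. For instance, $\boldsymbol x=0010111$ and $\boldsymbol z=1011000$ give the phrases $1011,00,0$. The family of permitted phrases is closed under taking substrings, so the greedy rule uses the fewest phrases possible.

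Define

$$\underline H=\liminf_{L\to\infty}-\frac1L\log p(Z_1^L),\qquad \overline H=\limsup_{L\to\infty}-\frac1L\log p(Z_1^L).$$

Since $p(Z_1^L)\le p(Z_2^L)$, neither quantity increases under $T$, so both are almost surely constant. Also $E[p(Z_1^L)/q(Z_1^L)]\le1$. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem therefore give $\underline H\ge h(q)$.

Some statements use the following conditions, which concern $p$ alone.

**(C1)** For some $0<\delta<1$, every word $w$ with $p(w)>0$ has $p(w)\ge\delta^{|w|}$.

**(C2)** For some sequence $b_L=o(L)$, every $w\in\mathsf A^L$, and every $m$, the probability that $w$ starts at none of the positions $1,\dots,m$ of $X$ is at most $3\exp(-2^{-b_L}m\,p(w))$.

**(C3)** No letter has probability one, and there are $C<\infty$ and $0<\theta<1$ such that
$$|P(E\cap F)-P(E)P(F)|\le C\theta^gP(E)P(F)$$
for all $g\ge0$, $E\in\sigma(X_t:t\le0)$, and $F\in\sigma(X_t:t>g)$.

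By a *hidden Markov source* we mean a function of a stationary irreducible finite Markov chain. This includes ergodic Markov sources of every order. Such a source satisfies (C1), and it satisfies (C2) by [5, eq. (7)]. It satisfies (C3) if the chain is aperiodic and the function is not constant. The reference sources of [3, Theorem 3.1] also satisfy (C1) and (C2).

*Theorem 1:* Inequality (2) holds for every ergodic pair. In particular, $\liminf L^{-1}\log W_L\ge\underline H\ge h(q)$ almost surely.

Exact lags were excluded from $W_L$, so Theorem 1 has no exceptions. For $Z=X$ of positive entropy, it gives the lower bound in the Ornstein–Weiss recurrence theorem [13].

*Theorem 2:* For every ergodic pair, the following hold almost surely.

a) If $Z$ is a shift of $X$, then $Q(\boldsymbol z\|\boldsymbol x)\to0$.

b) Otherwise, $\liminf Q(\boldsymbol z\|\boldsymbol x)\ge\underline H$, and hence $\liminf\Delta(\boldsymbol z\|\boldsymbol x)\ge0$.

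c) If $p$ satisfies (C1) and (C2), then $\limsup Q(\boldsymbol z\|\boldsymbol x)\le\overline H$.

*Corollary:* Let $p$ be hidden Markov and let $q$ be ergodic. Under every jointly stationary law with these marginals,

$$\max\{\Delta(\boldsymbol z\|\boldsymbol x),0\}\to D(q\|p)\quad\text{almost surely}. \tag{3}$$

For an ergodic pair in which $Z$ is not a shift of $X$, $\Delta$ itself has this limit.

Indeed, almost every ergodic component has marginals $p$ and $q$, so it suffices to consider ergodic pairs. Kingman's theorem gives $\underline H=\overline H=h(q)+D(q\|p)$ [5, Lemma 3]. Parts b) and c) apply unless $Z$ is a shift. In that case $p=q$ and $\Delta\to-h(q)\le0$.

The next theorem describes the matches without taking logarithms.

*Theorem 3:* Let $(X,Z)$ be an ergodic pair in which $p$ satisfies (C1) and (C3). Assume that $h(q)>0$ and that $p(w)>0$ whenever $q(w)>0$. Then, for every $\tau>0$,

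$$\mathcal N_L=\#\{k\in\mathcal M_L:0\le k\le\tau/p(Z_1^L)\}$$

converges in distribution to a Poisson variable of mean $\tau$. Consequently, $p(Z_1^L)\min\{k\in\mathcal M_L:k\ge0\}$ converges in distribution to an exponential variable of mean one.

So far, regularity has been required only of the reference. It can instead be placed on the test source, and there the necessary condition can be identified. Let $\hat q_{L,N}$ be the empirical distribution of the words $Z_{i+1}^{i+L}$, $0\le i<N$, and put

$$d_L(N)=E\max_{S\subseteq\mathsf A^L}|\hat q_{L,N}(S)-q(S)|.$$

Call $q$ *admissible* if $d_L(\lceil2^{RL}\rceil)\to0$ for every $R>h(q)$. Marton and Shields [17] proved that weak Bernoulli sources and hidden Markov sources have this property. Let $Z'$ have law $q$ and be independent of $(X,Z)$, and put

$$W_L'=1+\min\{|k|:X_{k+1}^{k+L}=(Z')_1^L\}.$$

*Theorem 4:* For an ergodic source $q$, the following are equivalent.

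a) $q$ is admissible.

b) For every ergodic pair in which $Z$ has law $q$ and is not a shift of $X$, and every positive $R\ne h(q)$,

$$P(W_L\le2^{RL})-P(W'_L\le2^{RL})\to0. \tag{4}$$

In b), the alphabet of $X$ may be any finite set containing $\mathsf A$.

We turn to the proofs. The ergodic theorem for $T$ and $T^{-1}$ implies that, for integrable $\varphi$, almost surely

$$\sum_{t=i}^{j-1}\varphi\circ T^t=(j-i)E\varphi+o(L)\quad\text{uniformly in }-7L\le i\le j\le7L. \tag{5}$$

The first lemma controls matches away from the block being sought. Its method, conditioning on an infinite past, is taken from Kontoyiannis's proof of the recurrence theorem [8]; see also Algoet and Cover [18].

*Lemma 1:* Let $\beta>0$. For $u\in\mathsf A^L$, let $E_L(u)$ be an event determined by $X_{L+1}^\infty$, and suppose that $\max_uP(E_L(u))\le2^{-\beta L}$ for large $L$. Then almost surely $E_L(Z_1^L)$ occurs for only finitely many $L$. The same holds for events determined by $X_{-\infty}^0$.

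*Proof:* By the chain rule and the ergodic theorem,

$$-\frac1L\log P(Y_1^L|Y_{L+1}^\infty)=-\frac1L\sum_{t=1}^L\log P(Y_t|Y_{t+1}^\infty)\to h(P).$$

The quantity $-L^{-1}\log P(Y_1^L)$ has the same limit. Hence, almost surely, the event

$$G_L=\{P(Y_1^L|Y_{L+1}^\infty)\le2^{\beta L/2}P(Y_1^L)\}$$

holds for all large $L$. Condition on $Y_{L+1}^\infty$ and sum over the values $(v,u)$ of $(X_1^L,Z_1^L)$ to obtain

$$P\bigl(G_L\cap E_L(Z_1^L)\bigr)\le2^{\beta L/2}\sum_{v,u}P(v,u)\,P(E_L(u))\le2^{-\beta L/2}.$$

This is summable. For the second assertion, condition on $Y_{-\infty}^0$ instead. □

The second lemma controls overlapping matches, to which Lemma 1 does not apply.

*Lemma 2:* Suppose that $h(p)>0$ and $h(q)>0$, and write $M=\lceil L/2\rceil$. Almost surely, for all large $L$, the equality

$$Z_{i+1}^{i+M}=X_{i+k+1}^{i+k+M} \tag{6}$$

fails for every $|i|\le3L$ and every nonexact lag $|k|\le3L$.

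*Proof:* Any fixed nonexact $k$ is eventually excluded by (5) with $\varphi=1\{Z_0\ne X_k\}$. It therefore suffices to exclude all lags beyond some fixed size.

Let $\mathcal F_t=\sigma(Y_s:s\le t)$. The conditional entropy of a block of $Z$ satisfies

$$\begin{aligned}H(Z_1^m|\mathcal F_0)&=m\,h(P)-H(X_1^m|Z_1^m,\mathcal F_0)\\&\ge m\,h(P)-H(Y_1^m)+H(Z_1^m)=m\,h(q)+o(m).\end{aligned}$$

Fix $m$ for which it is positive. Let $\pi_t$ be the conditional probability, given $\mathcal F_t$, of the realized value of $Z_{t+1}^{t+m}$. For $k\le-m$, set

$$U_t=\pi_t^{-1}\,1\{Z_{t+1}^{t+m}=X_{t+k+1}^{t+k+m}\}.$$

The block of $X$ here is $\mathcal F_t$-measurable, so $E[U_t|\mathcal F_t]\le1$. Also, $U_t$ is $\mathcal F_{t+m}$-measurable. Thus the product of $U_t$ over those $t\in[i,i+M-m]$ that lie in one residue class modulo $m$ has mean at most one.

There are $O(L^2)$ choices of $i$, $k$, and the class. By Markov's inequality and the Borel–Cantelli lemma, all these products are eventually at most $L^4$. If (6) holds, all the indicators equal one, and so

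$$\sum_{t=i}^{i+M-m}-\log\pi_t\le4m\log L.$$

By (5), the left side is $M\,H(Z_1^m|\mathcal F_0)+o(L)$, a contradiction. Large positive lags are excluded by exchanging $X$ and $Z$ and using $h(p)>0$. □

*Proof of Theorem 1:* Fix $\epsilon>0$. We must show that, eventually, no $k\in\mathcal M_L$ satisfies

$$(1+|k|)\,p(Z_1^L)\le2^{-\epsilon L}. \tag{7}$$

For a fixed word $u$, the union bound shows that $u$ occurs at some lag $k\ge L$ with $(1+k)p(u)\le2^{-\epsilon L}$ with probability at most $2^{-\epsilon L}$. Lemma 1 therefore excludes $k\ge L$. Its second assertion excludes $k\le-L$.

It remains to consider the case in which, with positive probability, $\mathcal M_L$ contains a lag $|k|<L$ for infinitely many $L$. By (5), the frequencies of fixed words in $Z_1^L$ tend to their $q$-probabilities, and those in $X_{k+1}^{k+L}$ tend to their $p$-probabilities. Hence $p=q$, and Lemma 2 forces $h(p)=0$.

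Let $p_m$ be the $m$th-order Markov approximation of $p$. The ratio $p_m(X_{-L}^{2L})/p(X_{-L}^{2L})$ has mean at most one, so it is eventually at most $L^2$. Whenever a match with $|k|<L$ exists, (5) then gives

$$-\log p(Z_1^L)\le-\log p(X_{-L}^{2L})\le3L\,H(X_0|X_{-m}^{-1})+o(L).$$

For $m$ large enough, this excludes (7). □

*Proof of Theorem 2:* a) If $k$ is exact, then $\boldsymbol z$ consists of a substring of $\boldsymbol x$ and at most $|k|$ further letters. Thus $c(\boldsymbol z|\boldsymbol x)\le|k|+1$.

b) We may assume $\underline H>0$. Fix $0<r<\underline H$, and let $G_K$ be the event that $W_L>2^{rL}$ for all $L\ge K$. By Theorem 1, $P(G_K)\to1$.

Take $n$ large and $L=\lceil r^{-1}\log n\rceil$. If $0\le i\le n-L$ and $T^iY\in G_K$, then $Z_{i+1}^{i+L}$ does not occur in $\boldsymbol x$, since no lag is exact. This window therefore contains a phrase boundary. Each boundary lies in at most $L$ windows, so the ergodic theorem gives

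$$L\,c(\boldsymbol z|\boldsymbol x)\ge(P(G_K)-o(1))\,n. \tag{8}$$

Hence $\liminf Q\ge rP(G_K)$. Let $K\to\infty$ and then $r\uparrow\underline H$.

c) We may assume $\overline H<\infty$, so that every substring of $Z$ has positive $p$-probability almost surely. Fix $r>r'>\overline H$ and put

$$L=\lfloor r^{-1}\log n\rfloor,\qquad l=\lfloor\gamma\log n\rfloor,\qquad\gamma=\frac1{2\log(1/\delta)}.$$

Consider the $L$-words of probability at least $2^{-r'L}\ge n^{-r'/r}$ and the $l$-words of positive probability. The latter have probability at least $n^{-1/2}$ by (C1). There are at most $2n$ words in all. By (C2) and the Borel–Cantelli lemma, almost surely they all occur in $\boldsymbol x$ for all large $n$.

Let $G'_K$ be the event that $p(Z_1^j)\ge2^{-r'j}$ for all $j\ge K$, and put $\eta_K=1-P(G'_K)$. Then $\eta_K\to0$. Some residue class modulo $L$ contains at most $(\eta_K+o(1))n/L$ indices $0\le i<n$ with $T^iY\notin G'_K$.

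Cut $\boldsymbol z$ into $L$-blocks along this class. Cut the exceptional blocks and the two end pieces further, into pieces of length at most $l$. Every resulting piece occurs in $\boldsymbol x$. By minimality of the greedy parsing,

$$c(\boldsymbol z|\boldsymbol x)\le\frac nL+\Bigl((\eta_K+o(1))\frac nL+2\Bigr)\Bigl(\frac Ll+1\Bigr).$$

Thus $\limsup Q\le r+\eta_K(r+1/\gamma)$. Let $K\to\infty$ and $r\downarrow\overline H$. □

Theorem 3 rests on a concentration estimate for a fixed word. Call $u\in\mathsf A^{2L}$ *simple* if $p(u)>0$ and no word of length $\lceil L/2\rceil$ occurs twice in it. For $0\le i<L$, put $w_i=u_{i+1}^{i+L}$ and

$$N_i(u)=\#\{t:2L\le t\le i+\tau/p(w_i),\ X_{t+1}^{t+L}=w_i\}.$$

*Lemma 3:* Assume (C1) and (C3). Fix $\tau,\epsilon>0$ and an integer $\nu\ge0$, and let $\Pi=e^{-\tau}\tau^\nu/\nu!$. There is $\beta>0$ such that, for all large $L$ and every simple $u$,

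$$P\Bigl(\Bigl|\frac1L\#\{i:N_i(u)=\nu\}-\Pi\Bigr|>\epsilon\Bigr)\le2^{-\beta L}. \tag{9}$$

*Proof:* All estimates below are uniform in $u$. Choose $g$ with $(1+C\theta^g)\max_{a\in\mathsf A}p(a)<1$. Inspecting every $(g+1)$th letter shows that word probabilities decay exponentially. Hence there are $C_1,\kappa>0$ such that

$$(1+C)\,p(v)\le C_12^{-\kappa|v|}\quad\text{for all words }v. \tag{10}$$

By (C3), the right side also bounds the conditional probability of $v$ on a given interval, given a word on a disjoint interval.

*Step 1: Clusters.* Call $(i,t)$ a *hit* if $X_{t+1}^{t+L}=w_i$. Two hits $(i,t)$ and $(i',t')$ are *aligned* if $t-i=t'-i'$. The windows of unaligned hits overlap in fewer than $L/2$ positions, because $u$ is simple.

Let $B=\lceil2^{\kappa L/4}\rceil$. Given a hit $(i,t)$, the probability of a hit unaligned with it and having $|t'-t|\le B$ is, for large $L$, at most

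$$L(2B+1)C_12^{-\kappa L/2}\le\alpha:=2^{-\kappa L/5}. \tag{11}$$

An aligned hit with $|i'-i|\ge s$ requires the $s$ letters immediately to the right, or to the left, of the given window to continue $w_i$ as in $u$. The conditional probability that such a hit exists is therefore at most

$$2C_12^{-\kappa s}. \tag{12}$$

*Step 2: Independent blocks.* Divide the integers $t\ge2L$ into consecutive blocks of length $B$, numbered $j=0,1,\dots$. The *core* of a block consists of its first $B'=B-L^2-L$ elements. Let $J_i$ be the number of blocks contained in $[2L,i+\tau/p(w_i)]$. By (10), $Bp(w_i)$ is exponentially small, so

$$\tau-o(1)\le J_iB\,p(w_i)\le\tau. \tag{13}$$

Let $I_j$ be the set of indices $i$ such that $j<J_i$ and some hit $(i,t)$ has $t$ in core $j$. Put $N_i'=\#\{j:i\in I_j\}$.

We have $N_i'=N_i(u)$ unless a hit counted by $N_i(u)$ falls outside the first $J_i$ cores, or two such hits share a core. Distinct hits with the same $i$ are unaligned. Hence

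$$P(N_i'\ne N_i(u))\le\bigl(J_i(L^2+L)+B\bigr)p(w_i)+\tau\alpha.$$

This remains exponentially small after summation over $i$.

By (C1), at most $\tau\delta^{-L}$ blocks are relevant. The sets $I_j$ depend on segments of $X$ separated by at least $L^2$ positions. By (C3), their joint law is within $C\tau\delta^{-L}\theta^{L^2}$, in total variation, of the product of their marginals. It thus suffices to prove the estimate for

$$f=\#\{i:N_i'=\nu\}$$

with the $I_j$ independent.

*Step 3: The mean.* For $j<J_i$, the probability $P(i\in I_j)$ does not depend on $j$. By (11), it lies between $(1-\alpha)B'p(w_i)$ and $B'p(w_i)$. So $N_i'$ is binomial, with success probability tending to zero and, by (13), mean tending to $\tau$. This holds uniformly in $i$, and therefore $Ef/L\to\Pi$.

*Step 4: Concentration.* Condition on a hit $(i,t)$ with $t$ in core $j$. If $|I_j|\ge2s$, then the core contains an unaligned hit or an aligned hit with $|i'-i|\ge s$. For $1\le s\le L/2$, (11) and (12) bound the probability of this by

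$$\alpha+2C_12^{-\kappa s}\le(1+2C_1)2^{-2\kappa s/5}.$$

Since $|I_j|\le L$, there are constants $\lambda_0,C_2>0$ for which the conditional mean of $|I_j|e^{\lambda_0|I_j|}$ is at most $C_2$.

Now $|I_j|$ is at most the number of hits $(i,t)$ with $j<J_i$ and $t$ in core $j$. Apply this to one factor of $|I_j|^2$ and use (13):

$$\sum_jE\bigl[|I_j|^2e^{\lambda_0|I_j|}\bigr]\le C_2\sum_iJ_iB\,p(w_i)\le C_2\tau L. \tag{14}$$

Let $E_j$ denote expectation given $I_0,\dots,I_j$. Let $f^{(j)}$ be $f$ computed with $I_j$ replaced by the empty set, and put $\xi_j=E_j[f-f^{(j)}]$. Then $|\xi_j|\le|I_j|$. By independence,

$$E_jf-E_{j-1}f=\xi_j-E_{j-1}\xi_j.$$

For $|\lambda|\le\lambda_0$,

$$\ln E_{j-1}e^{\lambda(\xi_j-E_{j-1}\xi_j)}\le E_{j-1}\bigl[e^{\lambda\xi_j}-1-\lambda\xi_j\bigr]\le\lambda^2E\bigl[|I_j|^2e^{\lambda_0|I_j|}\bigr].$$

Iterating and using (14) gives $Ee^{\lambda(f-Ef)}\le e^{C_2\tau\lambda^2L}$. The Chernoff bound, with $\lambda$ small and of either sign, makes $P(|f-Ef|>\epsilon L/2)$ exponentially small. Together with Steps 2 and 3, this proves (9). □

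*Proof of Theorem 3:* By (10), $h(p)>0$. A process of positive entropy is not periodic. Hence $(X,Z)$ has at most one exact lag, and the only exact lag of $(Z,Z)$ is zero.

Lemma 2, applied to $(Z,Z)$, shows that $u=Z_1^{2L}$ is almost surely simple for all large $L$. For $0\le i<L$, the variable $\mathcal N_L\circ T^i$ counts the hits $(i,t)$ with $i\le t\le i+\tau/p(w_i)$ and $t-i$ not exact. By Lemma 2, applied to $(X,Z)$, eventually none of these has $t<2L$. A hit with $t\ge2L$ has lag greater than $L$, which is not exact when $L$ is large. Thus, eventually,

$$\mathcal N_L\circ T^i=N_i(Z_1^{2L})\quad\text{for all }0\le i<L.$$

The event in (9) is determined by $X_{2L+1}^\infty$. Apply Lemma 1 at length $2L$, assigning the empty event to words that are not simple and to odd lengths. Since $\epsilon$ is arbitrary,

$$\frac1L\sum_{i=0}^{L-1}1\{\mathcal N_L\circ T^i=\nu\}\to\Pi\quad\text{almost surely}.$$

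By stationarity, the left side has mean $P(\mathcal N_L=\nu)$. Bounded convergence gives the Poisson limit, and the case $\nu=0$ gives the exponential limit. □

*Proof of Theorem 4:* Write $\mathcal D_m=\{X_{k+1}^{k+L}:|k|<m\}$ and $\phi(m)=Eq(\mathcal D_m)=P(W_L'\le m)$.

*a) implies b).* If $R<h(q)$, the first probability in (4) tends to zero by Theorem 1. So does the second, because sets of at most $2^{RL+1}$ words have uniformly vanishing $q$-probability.

If $R>h(q)$, choose $R'\in(h(q),R)$, and put $m=\lfloor2^{RL}\rfloor$ and $N=\lceil2^{R'L}\rceil$. For $0\le i<N$,

$$\{Z_{i+1}^{i+L}\in\mathcal D_{m-N}\}\subseteq\{W_L\circ T^i\le m\}\subseteq\{Z_{i+1}^{i+L}\in\mathcal D_{m+N}\}.$$

Average over $i$. The maximum in the definition of $d_L$ covers random sets, so

$$\phi(m-N)-d_L(N)\le P(W_L\le m)\le\phi(m+N)+d_L(N).$$

By stationarity, the probability that the first occurrence of a fixed word in $X_1^\infty$ starts at $j$ is nonincreasing in $j$, and hence is at most $1/j$. It follows that

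$$\phi(m+N)-\phi(m-N)\le\frac{2N}{m-N}\to0.$$

Since $d_L(N)\to0$, this proves (4).

*b) implies a).* Suppose that $q$ is not admissible. We construct a reference that lists the words locally overrepresented in $Z$.

There are $R>h(q)$, $\eta>0$, and an infinite set $\mathcal L$ of lengths with $d_L(\lceil2^{RL}\rceil)\ge2\eta$. Splitting a sample into pieces gives $d_L(n)\le d_L(N)+N/n$ for $N\le n$. Hence

$$d_L(N)\ge\eta\quad\text{for }L\in\mathcal L,\ N\le\eta2^{RL}. \tag{15}$$

Choose $h(q)<R_1<R_2<R_3<R_4<R$. The set $\Gamma_L=\{w\in\mathsf A^L:q(w)\ge2^{-R_1L}\}$ has at most $2^{R_1L}$ elements, and $q(\Gamma_L)\to1$. Put $\Lambda_L=\lceil(L+2)2^{R_1L}\rceil$. Thin $\mathcal L$ so that, as $L\to\infty$ in $\mathcal L$,

$$\sum_{L'\in\mathcal L,\ L'>L}(\Lambda_{L'}+2^{R_4L})\,2^{-R_2L'}\to0. \tag{16}$$

For each level $L\in\mathcal L$, declare each integer a *cut* with probability $2^{-R_4L}$ and a *mark* with probability $2^{-R_2L}$. Make all these choices independently of each other and of $Z$. Each cut begins a new *cell* of its level. For a cell $V$, let $\hat q_V$ be the empirical distribution of $Z_{i+1}^{i+L}$, $i\in V$, and set

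$$S_V=\{w\in\Gamma_L:\hat q_V(w)>q(w)\}.$$

At each level-$L$ mark in $V$, start a *list* of length $\Lambda_L$. It contains the words of $S_V$ in lexicographic order, separated and padded by a new letter $*$, and it begins and ends with $*$.

By the Borel–Cantelli lemma, each position is covered by finitely many lists. If exactly one of those covering $t$ has the highest level, let $X_t$ be its letter at $t$. Otherwise let $X_t=*$.

The pair $(X,Z)$ is a stationary coding of $Z$ and an independent i.i.d. process, so it is ergodic. Since $X$ contains $*$, the process $Z$ is not a shift of it. If two adjacent letters of $X$ differ from $*$, the list supplying either one covers both positions, so the two lists coincide. Thus every substring of $X$ free of $*$ is part of one listed word.

Fix $L\in\mathcal L$, let $m=\lfloor2^{R_3L}\rfloor$, and let $V$ be the level-$L$ cell containing zero. With probability tending to one:

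1. $[-2m,2m]\subseteq V$, because $R_3<R_4$.
2. No list of higher level meets $[-2m,2m]$, by (16).
3. Some level-$L$ list lies in $[1,m]$ and overlaps no other list of that level, because $R_1<R_2<R_3$.

On this event, $\mathcal D_m\cap\mathsf A^L=S_V$.

Given $|V|$, the location of zero in $V$ is uniform and independent of $Z$. Stationarity therefore gives $P(Z_1^L\in S_V)=E\hat q_V(S_V)$. Consequently,

$$\begin{aligned}P(W_L\le m)-P(W'_L\le m)&=E[\hat q_V(S_V)-q(S_V)]+o(1)\\&\ge E\,d_L(|V|)-q(\mathsf A^L\setminus\Gamma_L)-o(1).\end{aligned}$$

Since $E|V|\le2^{R_4L+1}$, (15) shows that this is at least $\eta-o(1)$. So (4) fails at the exponent $R_3$. □

*Remarks:*

1) Dependence can also affect $Q$ itself when both sources are irregular. Shields [7] constructed an ergodic source $q$ for which the waiting-time exponent between independent realizations tends to infinity in probability along a subsequence. Let $Z$ have this law, and obtain $X$ by replacing each letter of $Z$ by $*$ independently with probability $1/2$. Along that subsequence, with $n=2^{rL}$ for any fixed positive integer $r$, a vanishing fraction of the $L$-windows of an independent realization $\boldsymbol z'$ occur in $\boldsymbol x$, in probability. Counting boundaries as in (8) gives $\limsup Q(\boldsymbol z'\|\boldsymbol x)=\infty$ almost surely.

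   In contrast, cut $\boldsymbol z$ into blocks of length $l=\lfloor\log n/(4\log|\mathsf A|)\rfloor$. There are at most $n^{1/4}$ different blocks. Those used fewer than $\sqrt n$ times cover at most $ln^{3/4}$ letters. Each of the others survives somewhere in $\boldsymbol x$, except with probability at most $\exp(-n^{1/4})$. Hence $\limsup Q(\boldsymbol z\|\boldsymbol x)\le4\log|\mathsf A|$ almost surely.

2) The proofs give no rate of convergence. In particular, the tail bounds of [1] are not claimed for dependent pairs.

## III. Classification and Compression Distance for Dependent Sequences: A Zero–One Law

The results of Section II have one favorable and one unfavorable consequence for methods that compare sequences by parsing.

The favorable one concerns classification. Let $\boldsymbol x^1,\dots,\boldsymbol x^J$ be training sequences from hidden Markov sources $p_1,\dots,p_J$, and let $\boldsymbol z$ be a test sequence from an ergodic source $q$. Assume only that all these processes are jointly stationary. Accept class $j$ when $\Delta(\boldsymbol z\|\boldsymbol x^j)\le\eta$, for a threshold $\eta>0$.

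By (3), this rule almost surely accepts, for all large $n$, every class with $D(q\|p_j)<\eta$, and rejects every class with $D(q\|p_j)>\eta$. Thus no stationary leakage between test and training data can change these limiting decisions.

The unfavorable consequence concerns the measurement of shared information. Let $c^*(\boldsymbol y)$ be the Lempel–Ziv complexity [19]. This is the least number of phrases in a parsing of $\boldsymbol y$ in which each phrase, without its last letter, is empty or has an occurrence starting earlier. The normalized compression distance [20], computed with $c^*$ in the spirit of [21], is

$$\mathrm{NCD}(\boldsymbol x,\boldsymbol z)=\frac{c^*(\boldsymbol{xz})-\min\{c^*(\boldsymbol x),c^*(\boldsymbol z)\}}{\max\{c^*(\boldsymbol x),c^*(\boldsymbol z)\}},$$

where $\boldsymbol{xz}$ is the concatenation. For an ergodic pair, its information-theoretic counterpart is

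$$\frac{h(P)-\min\{h(p),h(q)\}}{\max\{h(p),h(q)\}}. \tag{17}$$

Baronchelli, Caglioti, and Loreto [22] argued from a scaling analysis that the Lempel–Ziv version of the distance tends to one for long sequences. The following theorem determines the limit under arbitrary ergodic dependence.

*Theorem 5:* For every ergodic pair with $\max\{h(p),h(q)\}>0$, almost surely

$$\lim_{n\to\infty}\mathrm{NCD}(\boldsymbol x,\boldsymbol z)=\begin{cases}0,&\text{if }Z\text{ is a shift of }X,\\1,&\text{otherwise.}\end{cases}$$

For example, flip each bit of a fair coin sequence independently with probability $0.01$. Then (17) is about $0.08$, but the distance between the original and the noisy copy tends to one, as it does for unrelated sequences.

*Proof of Theorem 5:* Incremental parsings are permitted in the definition of $c^*$. Hence

$$c^*(\boldsymbol x)\le c(\boldsymbol x),\qquad c^*(\boldsymbol z)\le c(\boldsymbol z),\qquad c^*(\boldsymbol{xz})\le c(\boldsymbol x)+c(\boldsymbol z). \tag{18}$$

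In any permitted parsing, a window with no earlier occurrence contains the last letter of some phrase.

Suppose $h(p)>0$, fix $0<r<h(p)$, and take $L=\lceil r^{-1}\log n\rceil$. Apply Theorem 1 to $(X,X)$ and argue as for (8). All but $o(n)$ of the $L$-windows of $\boldsymbol x$ occur in it only once. Letting $r\uparrow h(p)$, we find that at least $(h(p)-o(1))n/\log n$ phrases end within $\boldsymbol x$, in any permitted parsing of $\boldsymbol x$ or of $\boldsymbol{xz}$. This bound is trivial when $h(p)=0$. The same argument applies to $\boldsymbol z$ alone. With (18), we obtain

$$\frac{c^*(\boldsymbol x)\log n}n\to h(p),\qquad\frac{c^*(\boldsymbol z)\log n}n\to h(q). \tag{19}$$

If $Z$ is a shift of $X$, then $p=q$ and

$$c^*(\boldsymbol x)\le c^*(\boldsymbol{xz})\le c^*(\boldsymbol x)+c(\boldsymbol z|\boldsymbol x)=c^*(\boldsymbol x)+O(1).$$

So the distance tends to zero.

Otherwise, suppose $h(q)>0$, fix $0<r<h(q)$, and take $L=\lceil r^{-1}\log n\rceil$. Apply Theorem 1 to both $(Z,Z)$ and $(X,Z)$. All but $o(n)$ of the $L$-windows of $\boldsymbol z$ occur neither elsewhere in $\boldsymbol z$ nor in $\boldsymbol x$. These windows are distinct words, so fewer than $L$ of them occur across the junction in $\boldsymbol{xz}$.

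It follows that at least $(h(q)-o(1))n/\log n$ phrases end in the second half of $\boldsymbol{xz}$. This again is trivial when $h(q)=0$. Adding the two halves and using (18) gives

$$\frac{c^*(\boldsymbol{xz})\log n}{n}\to h(p)+h(q).$$

By (19), the distance tends to one. □
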